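# Sharp Infinite-Horizon Policy Evaluation under Time-Varying Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational records of sequential decisions are often confounded by hidden variables that persist and respond to past actions. Existing sharp bounds on the long-run value of a new policy restrict the memory of these variables. We remove that restriction. Under the marginal sensitivity model, with any finite number of actions and arbitrary ergodic hidden dynamics, we bound the policy value by one relative-entropy inequality between the interventional and observed trajectory laws. Under a regularity condition on the observed law, every value strictly between the bounds is attained. The bounds are limits of convex programs, equal the value of one small convex program when the data are Markov, and can be estimated at polynomial rates. For Markov data and sensitivity parameter $\Gamma$ near one, their width is of order $\sqrt{\log\Gamma}$, against $O(\log\Gamma)$ under memoryless confounding.

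## 1 Introduction

A treatment policy must often be assessed from records of decisions made by someone else. That decision-maker may have used information missing from the records, such as a patient's frailty, which changes slowly and is affected by earlier treatment. The value of the new policy is then not identified, and one can only ask which values are consistent with the data and a limit on the strength of confounding.

Kallus and Zhou (2020) posed this question for the long-run average reward. Their sharpness and consistency theorems assume *memoryless* confounding: the stationary law of the hidden state given the observed state must be the same under both policies. They argue that some such assumption is necessary, because bounds on products of importance weights diverge with the horizon. Later work improved computation and estimation under related assumptions, and found that the available methods are very conservative or fail when confounders have memory (Bruns-Smith, 2021; Bruns-Smith and Zhou, 2023; Kausik et al., 2024).

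Here we determine the partially identified set with no assumption on the memory of the confounder. Although a product of importance weights can grow exponentially, its expected logarithm grows at most linearly. Shifting a long-run average also costs a linear amount of relative entropy. Comparing the two rates gives bounds that do not deteriorate with the horizon, and the main work is to prove that these bounds cannot be improved.

We make four contributions. Theorem 1 establishes sharpness. Theorem 2 computes the bounds by convex programming. Theorem 3 quantifies the cost of allowing memory, relative to an exact linear program that we derive for the memoryless model. Theorem 4 gives estimation rates.

## 2 Problem setup

The observed state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal A|\ge2$. The reward is $\Phi:\mathcal S\to\mathbb R$, with range $\Delta=\max\Phi-\min\Phi$. The evaluation policy $\pi_e(a\mid j)$ is known and may be randomized. A *model* $M$ consists of a standard Borel space $\mathcal U$ of hidden states, a transition kernel $p(k,du'\mid j,u,a)$, and a behavior policy $\pi_b(a\mid j,u)$.

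**Assumption 1 (Ergodicity).** Under each of $\pi_b$ and $\pi_e$, the chain $(s_t,u_t)$ is positive Harris recurrent.

For such chains, time averages of bounded functions converge almost surely to their stationary means from every initial law (Meyn and Tweedie, 2009, Theorem 17.1.7). The value $R_e(M)$ is the stationary mean of $\Phi(s)$ under $\pi_e$.

The data identify $P$, the stationary law of $(s_0,a_0,s_1,\dots)$ under $\pi_b$. It need not be Markov. We assume that every state-action pair has positive probability, and write $\pi_b(a\mid j)=P(a_0=a\mid s_0=j)$.

Let $\mathcal E$ be the set of triples $(j,a,k)$ of positive probability. A *path* of length $n$ is a sequence $h=(s_0,a_0,\dots,s_n)$ whose transitions lie in $\mathcal E$, and $s(h)$ is its last state. We write $P(a,k\mid h)$, $P(a\mid h)$ and $P(k\mid h,a)$ for the conditional laws of the next step.

## 3 Off-policy evaluation under time-varying confounding

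### 3.1 Sensitivity model

Fix $\Gamma>1$. Following Tan (2006) and Kallus and Zhou (2020), let $\mathcal B(j)$ be the polytope of probability vectors $b$ on $\mathcal A$ with

$$\Gamma^{-1}\le\frac{b(a)\,(1-\pi_b(a\mid j))}{(1-b(a))\,\pi_b(a\mid j)}\le\Gamma\qquad\text{for all }a.\tag{1}$$

### 3.2 The partially identified set

A model is *compatible* if it satisfies Assumption 1, has observed law $P$, and has $\pi_b(\cdot\mid j,u)\in\mathcal B(j)$ for all $j,u$. We study

$$\mathcal R=\{R_e(M):M\text{ compatible}\},\qquad \underline R_e=\inf\mathcal R,\qquad\overline R_e=\sup\mathcal R.$$

### 3.3 Regularity of the observed law

Validity of our bounds needs nothing more. For sharpness we require that $P$ have at least one well-behaved representation.

**Assumption 2 (Regular data).**

(i) The graph $G$ on $\mathcal S$, with an edge $j\to k$ whenever $(j,a,k)\in\mathcal E$ and $\pi_e(a\mid j)>0$ for some $a$, is strongly connected.

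(ii) Some compatible model $M^\circ$ satisfies (1) with a constant $\Gamma_0<\Gamma$. Its kernel vanishes for $(j,a,k)\notin\mathcal E$, and for some $\eta\in(0,1)$,

$$\eta\,\mu_k\le p^\circ(k,\cdot\mid j,u,a)\le\eta^{-1}\mu_k\qquad\text{for all }u\text{ and }(j,a,k)\in\mathcal E.\tag{2}$$

Here $\mu_k$ is the stationary law of $u$ given $s=k$ under the behavior policy of $M^\circ$.

Condition (2) is the usual strong mixing condition for hidden Markov models (Cappé et al., 2005, Chapter 4). It holds for finite $\mathcal U$ whenever all the probabilities it concerns are positive, however persistent the confounder is. If $P$ is *Markov*, meaning $P(a,k\mid h)=P(a,k\mid s(h))$, then (i) implies (ii), with $\mathcal U$ a single point.

Assumption 2 places no further restriction on the other compatible models, including the true one. The bounds do not depend on $M^\circ$ or $\eta$.

## 4 Characterizing the partially identified set

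**The entropy inequality.** The sensitivity model enters only through the numbers

$$\kappa(j)=\max_{b\in\mathcal B(j)}\mathrm{KL}\big(\pi_e(\cdot\mid j)\,\|\,b\big).$$

Fix a state $s_*$, and let $P_n$ be the law of the first $n$ steps under $P$ given $s_0=s_*$. Let $\mathcal Q_n$ be the compact convex set of laws $Q$ on paths of length $n$ from $s_*$ that follow $\pi_e$. This means $Q(h,a)=Q(h)\pi_e(a\mid s(h))$ for every proper prefix $h$. Define

$$v(Q)=\frac1n\,\mathbb E_Q\sum_{t<n}\Phi(s_t),\qquad J_n(Q)=\mathrm{KL}(Q\,\|\,P_n)-\mathbb E_Q\sum_{t<n}\kappa(s_t).$$

Let $\underline R_n$ and $\overline R_n$ be the minimum and maximum of $v$ over the convex set $\{Q\in\mathcal Q_n:J_n(Q)\le0\}$.

**Lemma 1 (Validity).** Every compatible model satisfies
$$\limsup_n\underline R_n\le R_e(M)\le\liminf_n\overline R_n.$$

**Realizing the inequality.** The constraint $J_n\le0$ replaces all the pointwise restrictions in (1) by one average. Nevertheless, the value of every strictly feasible $Q$ is nearly realized.

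**Proposition 1.** Under Assumption 2 there is a constant $\tau<\infty$ with the following property. Let $n\ge1$ and $\xi>0$, and let $Q_0,Q_1\in\mathcal Q_n$ satisfy $J_n(Q_i)<0$. Then there are compatible models $M_\alpha$, $\alpha\in[0,1]$, such that $R_e(M_\alpha)$ is continuous in $\alpha$ and

$$|R_e(M_i)-v(Q_i)|\le\Delta(\tau/n+\xi),\qquad i=0,1.$$

Their hidden spaces are finite if that of $M^\circ$ is.

The construction adds a hidden regime that follows the transitions of $Q_i$ and chooses actions by the maximizer defining $\kappa$. Under the behavior policy, the regime is kept unlikely given every observed history, so the other hidden states can cancel its effect on $P$ exactly. Under $\pi_e$, its log-likelihood ratio has negative drift $J_n(Q_i)$. It can therefore last a very long time and occupy almost the whole trajectory.

**Theorem 1 (Sharpness).** Under Assumption 2,

$$\underline R_e=\lim_n\underline R_n,\qquad\overline R_e=\lim_n\overline R_n,\qquad(\underline R_e,\overline R_e)\subseteq\mathcal R\subseteq[\underline R_e,\overline R_e].$$

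## 5 Optimizing over the partially identified set

**A convex program.** For $m\ge0$, let $H_m$ be the set of paths of length $m$ whose actions have positive probability under $\pi_e$. Write elements of $H_{m+1}$ as $(h,a,k)$, and let $h\oplus(a,k)\in H_m$ be the last $m$ steps of such a path. Let $\mathcal F_m$ be the polytope of probability vectors $\nu$ on $H_{m+1}$ satisfying

$$\sum_k\nu(h,a,k)=\nu(h)\pi_e(a\mid s(h)),\qquad\nu(h')=\sum_{h\oplus(a,k)=h'}\nu(h,a,k),$$

where $\nu(h)=\sum_{a,k}\nu(h,a,k)$. Define the convex function

$$J(\nu)=\sum_{h,a,k}\nu(h,a,k)\left[\log\frac{\nu(h,a,k)}{\nu(h)P(a,k\mid h)}-\kappa(s(h))\right],$$

and write $\nu\Phi=\sum_h\nu(h)\Phi(s(h))$. Let $\underline R^{(m)}$ and $\overline R^{(m)}$ be the values of

$$\min/\max\ \{\nu\Phi:\ \nu\in\mathcal F_m,\ J(\nu)\le0\}.\tag{3}$$

The error of this program depends only on the memory of the *observed* process. Let $e_m$ be the supremum of $|\log P(a,k\mid\tilde h)-\log P(a,k\mid h)|$ over paths $(h,a,k)$ of length $m+1$ and paths $\tilde h$ ending in $h$.

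**Theorem 2 (Computation).** Under Assumption 2 there are constants $\sigma,C>0$ such that, for every $m$,

$$|\overline R^{(m)}-\overline R_e|\le\Delta e_m/\sigma,\qquad|\underline R^{(m)}-\underline R_e|\le\Delta e_m/\sigma,\qquad e_m\le C(1-\eta^2)^m.$$

If $P$ is Markov, then $e_0=0$, so (3) with $m=0$ gives the sharp bounds using at most $|\mathcal S|^2|\mathcal A|$ variables.

**Corollary 1.** Suppose also that $P$ is Markov and that $\pi_e$ always takes action $a_j$ in state $j$. Put $\pi_j=\pi_b(a_j\mid j)$. Then, with $\rho$ denoting spectral radius,

$$\overline R_e=\inf_{\lambda>0}\lambda\log\rho(A_\lambda),\qquad A_\lambda(j,k)=e^{\Phi(j)/\lambda}\big(\pi_j+\Gamma(1-\pi_j)\big)P(k\mid j,a_j).$$

**Comparison with memoryless confounding.** Let $\mathcal R^{\rm mem}$ be the identified set of Kallus and Zhou (2020). Its models satisfy Assumption 1 and (1), and match the law of $(s_0,a_0,s_1)$. Their stationary law under $\pi_e$ has the form $d(j)\mu_j(du)$, where $\mu_j$ is the model's stationary law of $u$ given $s=j$ under $\pi_b$.

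Kallus and Zhou compute bounds by a nonconvex program, whose linear reformulation has size super-exponential in $|\mathcal S|$. A program of size quadratic in $|\mathcal S|$ suffices.

**Proposition 2.** Under Assumption 2(i), $\mathcal R^{\rm mem}$ is the set of values $\sum_jd(j)\Phi(j)$ over nonnegative solutions of

$$\sum_jd(j)=1,\qquad\sum_by(j,b)=d(j),\qquad\sum_ky(j,b,a,k)=y(j,b),$$

$$\sum_bb(a)\,y(j,b,a,k)=d(j)P(a,k\mid j),\qquad d(k)=\sum_{j,b,a}\pi_e(a\mid j)\,y(j,b,a,k),$$

where $b$ ranges over the at most $|\mathcal A|2^{|\mathcal A|-1}$ vertices of $\mathcal B(j)$.

To compare the two sets, suppose $P$ is Markov. Let $K_0(j,k)=\sum_a\pi_e(a\mid j)P(k\mid j,a)$ be the kernel obtained by ignoring confounding. Let $d_0$ be its stationary law, let $R_0=\sum_jd_0(j)\Phi(j)$, and let $\psi$ solve $\psi-K_0\psi=\Phi-R_0$. Define

$$V=\sum_{j,a}d_0(j)\pi_e(a\mid j)\operatorname{Var}_{k\sim P(\cdot\mid j,a)}\psi(k),$$

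$$c(j)=\min_{\theta\in\mathbb R}\sum_a(1-\pi_b(a\mid j))\,\big|\pi_e(a\mid j)-\theta\pi_b(a\mid j)\big|,\qquad\bar c=\sum_jd_0(j)c(j).$$

We have $\bar c>0$ unless $\pi_e$ equals the marginal behavior policy.

**Theorem 3 (Weak confounding).** Suppose $P$ is Markov, Assumption 2(i) holds, and $\bar cV>0$. As $\Gamma\downarrow1$,

$$\overline R_e=R_0+\sqrt{2\bar cV\log\Gamma}+O(\log\Gamma),\qquad\underline R_e=R_0-\sqrt{2\bar cV\log\Gamma}+O(\log\Gamma).$$

Both endpoints of $\mathcal R^{\rm mem}$ are $R_0+O(\log\Gamma)$.

Thus the memoryless interval covers a vanishing fraction of the compatible values, even when the data are exactly Markov.

## 6 Consistency

Suppose we observe one stationary trajectory of $T$ steps. We solve (3) with $\mathcal E$, $P(a,k\mid h)$ and $\pi_b(a\mid j)$ replaced by their empirical versions, returning zero if the program is undefined or infeasible.

**Theorem 4 (Consistency).** Under Assumption 2 there is a constant $C_0>1$ such that, for any sequence $m=m_T$ with $C_0^m/\sqrt T\to0$, the two estimates differ from $\underline R_e$ and $\overline R_e$ by

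$$O_p\big(e_m+C_0^m/\sqrt T\big).$$

For Markov $P$, the choice $m=0$ gives error $O_p(T^{-1/2})$. In general, $m=\lfloor\log T/(4\log C_0)\rfloor$ gives error $O_p(T^{-\zeta})$ for some $\zeta>0$.

## 7 Illustrative example

Let the observed states and actions be independent fair bits, let $\Phi(s)=s$, and let $\pi_e$ always take action $1$. By convexity, the cheapest way to obtain mean reward $r$ in (3) is to draw states independently with mean $r$. The closure of $\mathcal R$ is therefore

$$\left\{r\in[0,1]:\ r\log(2r)+(1-r)\log(2(1-r))\le\log\frac{1+\Gamma}2\right\}.$$

Proposition 2 gives the endpoints $\frac12\pm\frac{\Gamma-1}{4\Gamma}$ for $\mathcal R^{\rm mem}$.

| $\Gamma$ | Memoryless confounding | Arbitrary memory |
|---|---|---|
| 1.1 | [0.477, 0.523] | [0.345, 0.655] |
| 1.5 | [0.417, 0.583] | [0.179, 0.821] |
| 2 | [0.375, 0.625] | [0.084, 0.916] |
| 3 | [0.333, 0.667] | [0, 1] |

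With arbitrary memory, the bounds are informative exactly when $\Gamma<3$.

## 8 Related work, discussion, and conclusions

**Memoryless confounding.** The closest work is Kallus and Zhou (2020), whose objective, ergodicity condition and sensitivity model we retain. Bruns-Smith (2021) and Bruns-Smith and Zhou (2023) use robust MDPs. The latter's rectangular formulation is sharp for two actions and is a relaxation for more, whereas Proposition 2 is exact for any number. Bennett et al. (2024) study efficient estimation in robust MDPs. Alvarez and Ferrando (2026) give sharp finite-horizon bounds for stagewise confounding without a sensitivity parameter.

**Confounding with memory.** Namkoong et al. (2020) obtain useful bounds when one decision is confounded. Tan (2023) derives sharp bounds for static treatment strategies over a fixed number of periods, under sensitivity models stated in terms of counterfactuals. Kausik et al. (2024) show that memory can give fitted Q-evaluation an error of the order of the horizon.

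Bruns-Smith and Zhou (2023) deduce memorylessness from Markov observations and a faithfulness assumption, and handle finite-order dependence by adding lags. We do not assume faithfulness, and our constructions use exact cancellations. Theorem 3 measures how much is gained by excluding such models.

**Divergence bounds and borrowed tools.** For a single decision, Dorn and Guo (2023) prove sharp bounds under (1) with two actions. Jin et al. (2022) postulate divergence constraints, and Jung and Kang (2026) derive them from the propensity score. Dupuis et al. (2016) bound long-run averages given a relative-entropy rate, including the square-root linearization that underlies Theorem 3. Our contribution is to derive the entropy budget from (1) and to show that compatible models exhaust it.

We also use standard tools: occupation measures (Puterman, 1994), regeneration by splitting (Nummelin, 1978), filter forgetting (Cappé et al., 2005), and the variational formula for the Perron eigenvalue (Dembo and Zeitouni, 1998, Section 3.1).

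**Conclusions and future work.** Informative sharp bounds on long-run value do not require memoryless confounding. Our bounds use the law of whole trajectories, and the constants in Theorem 4 depend on $\eta$, so the rates are not uniform over observed laws. We have not determined when the two endpoints are attained. Sharpness without Assumption 2 and extensions to infinite state spaces remain open.

---

**Outline of the appendix.** Appendix A proves the results of Section 4, Appendix B those of Section 5, and Appendix C proves Theorem 4.

## A Proofs: Partial identification

### A.1 Proof of Lemma 1

Start both policies from the stationary behavior law of $M$ conditioned on $s_0=s_*$. On full trajectories of $n$ steps, the likelihood ratio of the evaluation law to the behavior law is $\prod_{t<n}\pi_e(a_t\mid s_t)/\pi_b(a_t\mid s_t,u_t)$. Their relative entropy is therefore

$$\sum_{t<n}\mathbb E_e\,\mathrm{KL}\big(\pi_e(\cdot\mid s_t)\,\|\,\pi_b(\cdot\mid s_t,u_t)\big)\le\mathbb E_e\sum_{t<n}\kappa(s_t).$$

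Discarding the hidden states cannot increase relative entropy. Hence the observed evaluation law $Q$ lies in $\mathcal Q_n$ and has $J_n(Q)\le0$, so $\underline R_n\le v(Q)\le\overline R_n$. By Assumption 1 and bounded convergence, $v(Q)\to R_e(M)$. ∎

### A.2 Constants

Let $\omega>0$ be a lower bound for all positive values of $\pi_e$ and all entries of vectors in the sets $\mathcal B(j)$. By (2), every path of length $n$ has $P$-probability at least $(\omega\eta)^n$ given its initial state. Put $\tau=|\mathcal S|(\omega\eta)^{-|\mathcal S|}$, and let $b_j^*$ attain $\kappa(j)$.

Let $\mathcal B_0(j)$ be the polytope (1) for $\Gamma_0$. It is a compact subset of the interior of $\mathcal B(j)$, relative to the simplex. For every path $h$, the action law $P(\cdot\mid h)$ is an average of behavior probabilities of $M^\circ$, so it lies in $\mathcal B_0(s(h))$. By compactness there is $\delta\in(0,\frac12]$ such that

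$$\frac{\beta-yb_j^*}{1-y}\in\mathcal B(j)\qquad\text{for all }j,\ \beta\in\mathcal B_0(j),\ 0\le y\le\delta.\tag{4}$$

The function $b\mapsto\mathrm{KL}(\pi_e(\cdot\mid j)\|b)$ is convex. It is strictly convex along any line that changes $b(a)$ for an action with $\pi_e(a\mid j)>0$, so it has no interior maximizer. Hence there is $\sigma>0$ such that

$$\mathrm{KL}(\pi_e(\cdot\mid j)\,\|\,\beta)\le\kappa(j)-\sigma\qquad\text{for all }j,\ \beta\in\mathcal B_0(j).\tag{5}$$

### A.3 Proof of Proposition 1

Let $W$ be the finite set of paths of length $n$ from $s_*$. Suppose a law $F$ on $W$ gives every action positive probability after every proper prefix $h$ with $F(h)>0$. To *run* $F$ means to store the current prefix in the hidden state, use $F(a\mid h)$ as the behavior policy, and use $F(k\mid h,a)$ as the transition law. Under the behavior policy the resulting path has law $F$. Under $\pi_e$ it has law

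$$F^e(w)=F(w)\prod_{t<n}\frac{\pi_e(a_t\mid s_t)}{F(a_t\mid h_t)}$$

on the support of $F$, where $h_t$ is the prefix of $w$ of length $t$.

**Step 1: A hidden regime and its complement.** For $i=0,1$, let $D_i$ be the law on $W$ with action probabilities $b^*_{s(h)}$ and transitions $Q_i(k\mid h,a)$. Where $Q_i(h,a)=0$, use $P(k\mid h,a)$ instead. For $\alpha\in[0,1]$, put

$$D=(1-\alpha)D_0+\alpha D_1,\qquad\ell(w)=D(w)/P_n(w).$$

The law $D$ also has action probabilities $b^*$, and $D^e=(1-\alpha)Q_0+\alpha Q_1$. When $\alpha=i\in\{0,1\}$,

$$\mathbb E_{Q_i}\log\ell=\mathrm{KL}(Q_i\|P_n)-\mathbb E_{Q_i}\sum_{t<n}\log\frac{\pi_e(a_t\mid s_t)}{b^*_{s_t}(a_t)}=J_n(Q_i)<0.\tag{6}$$

Let $\bar x=\delta\min_wP_n(w)$. For $0\le x\le\bar x$, define

$$F_x=\frac{P_n-xD}{1-x}.$$

Since $xD\le\delta P_n$, this is a probability law with full support on $W$. Its action law after $h$ is

$$\frac{P(\cdot\mid h)-yb^*_{s(h)}}{1-y},\qquad y=\frac{xD(h)}{P_n(h)}\le\delta.$$

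By (4), running either $D$ or $F_x$ respects the sensitivity model.

**Step 2: The model.** Choose $\gamma$ with $0<\gamma<\min_i(-J_n(Q_i))$, and put $\varepsilon_i=\bar x(1-e^{-\gamma})e^{-\gamma i}$ for $i\ge0$. These numbers sum to $\bar x$. Fix an integer $N\ge2$.

Time is divided into *rounds*, each starting at $s_*$. A round has a *head* of $n$ steps followed by a *tail* of random length. The hidden state stores a list $L$ of the last $N-1$ heads and a label $z\in\{\varnothing,0,\dots,N-1\}$. A numerical label is the age of the hidden regime, and $\varnothing$ means that the regime is off.

Let $L'$ denote the list obtained from $L$ by adding a new head $w$ and dropping the oldest. Define

$$x_0(L)=\varepsilon_0,\qquad x_{i+1}(L')=\min\{x_i(L)\ell(w),\ \varepsilon_{i+1}\}\quad(0\le i\le N-2).\tag{7}$$

This is well defined because, inductively, $x_i(L)$ depends only on the $i$ newest entries of $L$. The sum $x(L)=\sum_ix_i(L)$ is at most $\bar x$. A round proceeds as follows.

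1. *Head.* Run $D$ if $z\ne\varnothing$, and run $F_{x(L)}$ otherwise. Call the result $w$.

2. *Update.* If $z=i\le N-2$, promote it to $z'=i+1$ with probability
$$\frac{\varepsilon_{i+1}}{\max\{\varepsilon_{i+1},\,x_i(L)\ell(w)\}}.$$
Whenever no promotion occurs, including when $z\in\{\varnothing,N-1\}$, reset the label. A reset gives $z'=0$ with probability
$$\frac{\varepsilon_0}{1-\sum_{i\ge1}x_i(L')}\in[\varepsilon_0,1),$$
and $z'=\varnothing$ otherwise. Store $(L',z')$ for the next round.

3. *Tail.* Draw a hidden state of $M^\circ$ from the conditional law of $u_n$ given $w$ in the stationary behavior process of $M^\circ$. Continue with the kernel and behavior policy of $M^\circ$. For $(j,a,s_*)\in\mathcal E$, use (2) to split $p^\circ(s_*,\cdot\mid j,u,a)$ into $\eta\mu_{s_*}$ and a nonnegative remainder. The round ends when the first component is selected.

These rules specify a time-homogeneous transition kernel, which does not depend on the policy being run, and a behavior policy satisfying (1). This is $M_\alpha$. Its hidden space is finite if that of $M^\circ$ is. A pair $(j,u)$ whose stored prefix does not end in $j$ is never entered. At such a pair, use $\pi_b(\cdot\mid j)$ and move to the start of a round.

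**Step 3: Ergodicity.** From every state, $G$ has a walk to $s_*$ of length between $1$ and $|\mathcal S|$ with no intermediate visit to $s_*$. Under either policy, a tail therefore ends within the next $|\mathcal S|$ steps with probability at least $(\omega\eta)^{|\mathcal S|}$. Its expected length is at most $\tau$, from any starting point.

Under either policy, the values of $(L,z)$ at the starts of rounds form a finite Markov chain. Fix $w^\circ\in W$ whose actions all have positive probability under $\pi_e$. A reset occurs within $N$ rounds and gives $\varnothing$ with positive probability. From there, with positive probability, the next $N-1$ heads equal $w^\circ$ and the label stays $\varnothing$.

Thus one state of the finite chain is accessible from all others, and its stationary law is unique. The corresponding state of $M_\alpha$ is reached from everywhere in bounded expected time, which gives Assumption 1.

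**Step 4: The observed law.** Run the behavior policy from any list $L$, drawing $z=i$ with probability $x_i(L)$ and $z=\varnothing$ otherwise. We claim that at the start of every round,

$$\Pr(z=i\mid\text{all previous heads})=x_i(L).\tag{8}$$

If (8) holds, the conditional law of the next head is

$$x(L)D+(1-x(L))F_{x(L)}=P_n.$$

Given also that this head is $w$, the probability of $z=i$ is $x_i(L)\ell(w)$. Multiplying by the promotion probability gives $x_{i+1}(L')$. The probability of a reset is then $1-\sum_{i\ge1}x_i(L')$, so $z'=0$ has probability $\varepsilon_0$. This proves (8) by induction.

The heads are consequently independent with law $P_n$. Given the heads, the tails are independent, and the law of each depends only on its own head.

Now start $M^\circ$ from $s_*$ with hidden law $\mu_{s_*}$, and cut its trajectory into heads and tails by the same rule. At the end of each round, its hidden state has law $\mu_{s_*}$ independently of the past. Its rounds are thus independent and have exactly the law just described.

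The two observed processes therefore agree in law. Averaging their finite-dimensional distributions over time and using Assumption 1 shows that the stationary observed laws agree as well. So $M_\alpha$ is compatible.

**Step 5: The value.** Now run $\pi_e$. By the renewal-reward theorem, $R_e(M_\alpha)$ is the mean reward of a round divided by its mean length, with $(L,z)$ drawn from its stationary law.

The head laws and the transition probabilities of the finite chain are continuous in $\alpha$. Its stationary law is unique, so it is continuous too. The law of a tail given its head does not depend on $\alpha$. Hence $R_e(M_\alpha)$ is continuous.

Let $\alpha\in\{0,1\}$. While the regime is on, successive heads $w_1,w_2,\dots$ are independent draws from $Q_\alpha$. For an infinite sequence of such draws, consider

$$S_i=\sum_{r\le i}(\log\ell(w_r)+\gamma).$$

By (6), this walk tends to $-\infty$. Some fixed time therefore has positive probability of being a maximizer. Restarting the walk at that time shows that

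$$p_*=\Pr(S_i\le0\text{ for all }i)>0.$$

This number does not depend on $N$. If the regime starts at age $0$ and the walk stays nonpositive, its weight in (7) at age $i$ is $\varepsilon_ie^{S_i}\le\varepsilon_i$. Every promotion then has probability one. So the regime reaches age $N-1$ with probability at least $p_*$, whatever the initial list.

Let $f_z$ be the stationary probability of label $z$. We have shown that $f_i\ge p_*f_0$ for $0\le i<N$, and the reset rule gives $f_0\ge\varepsilon_0f_\varnothing$. Therefore

$$f_\varnothing\le\frac1{Np_*\varepsilon_0}.$$

Choose $N$ so that this is at most $\xi$ for both endpoint values of $\alpha$. The mean reward per step in heads is then within $\Delta\xi$ of $v(Q_\alpha)$. Tails occupy at most a fraction $\tau/n$ of the time, which proves the stated bound. ∎

### A.4 Proof of Theorem 1

Let $\tilde Q\in\mathcal Q_n$ use the transitions $P(k\mid h,a)$. The chain rule and (5) give $J_n(\tilde Q)\le-n\sigma$. Mixing the minimizer and maximizer of $v$ with a small amount of $\tilde Q$ gives strictly feasible $Q_0,Q_1$ whose values are arbitrarily close to $\underline R_n,\overline R_n$. Proposition 1 then yields

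$$\underline R_e\le\underline R_n+\Delta\tau/n,\qquad\overline R_e\ge\overline R_n-\Delta\tau/n.$$

Together with Lemma 1, this proves both limits.

By continuity in $\alpha$, the set $\mathcal R$ also contains every $r$ with $\underline R_n+\Delta\tau/n<r<\overline R_n-\Delta\tau/n$. Each $r\in(\underline R_e,\overline R_e)$ satisfies these inequalities for large $n$. ∎

## B Proofs: Optimization

We treat upper bounds. Lower bounds follow by replacing $\Phi$ with $-\Phi$.

### B.1 Proof of Theorem 2

**Step 1: Stability in the budget.** Since $G$ is strongly connected, so is the graph on $H_m$ with edges $h\to h\oplus(a,k)$. The chain with probabilities $\pi_e(a\mid s(h))P(k\mid h,a)$ therefore has a strictly positive occupation measure $\nu^0\in\mathcal F_m$. By (5), $J(\nu^0)\le-\sigma$.

The function $\Lambda(x)=\max\{\nu\Phi:\nu\in\mathcal F_m,\ J(\nu)\le x\}$ is concave and nondecreasing on $[-\sigma,\infty)$, and varies by at most $\Delta$. Comparing chord slopes with the chord over $[-\sigma,0]$ gives

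$$|\Lambda(x)-\Lambda(0)|\le\Delta|x|/\sigma\qquad(x\ge-\sigma).\tag{9}$$

The claimed error bound is trivial if $e_m\ge\sigma$. Otherwise it suffices to show that $\Lambda(-e_m)\le\overline R_e\le\Lambda(e_m)$.

**Step 2: The upper inequality.** Let $Q$ attain $\overline R_n$. Let $\nu_n$ be the average over $m\le t<n$ of the laws of $(s_{t-m},a_{t-m},\dots,s_{t+1})$ under $Q$. It satisfies the action constraints exactly and the flow constraints up to $1/(n-m)$. Any limit point $\nu$ lies in $\mathcal F_m$, and $\nu\Phi=\overline R_e$ by Theorem 1.

Expand $\mathrm{KL}(Q\|P_n)$ by the chain rule and drop the first $m$ terms, which are nonnegative. In each remaining term, condition $P$ on only the last $m$ steps, at a cost of at most $e_m$. Convexity of relative entropy then gives

$$\frac{\mathrm{KL}(Q\|P_n)}{n-m}\ge\sum_{h,a,k}\nu_n(h,a,k)\log\frac{\nu_n(h,a,k)}{\nu_n(h)P(a,k\mid h)}-e_m.$$

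Since $J_n(Q)\le0$, passing to the limit gives $J(\nu)\le e_m$.

**Step 3: The lower inequality.** Let $\nu\in\mathcal F_m$ be strictly positive with $J(\nu)<-e_m$. Define $Q\in\mathcal Q_n$ by following $\tilde Q$ for $m$ steps and then using the probabilities $\nu(h,a,k)/\nu(h)$. The latter chain is irreducible with occupation measure $\nu$. Thus

$$v(Q)\to\nu\Phi,\qquad\limsup_nJ_n(Q)/n\le J(\nu)+e_m<0,$$

and so $\overline R_e\ge\nu\Phi$. Every $\nu$ with $J(\nu)\le-e_m$ is a limit of such measures, by mixing with $\nu^0$. Hence $\overline R_e\ge\Lambda(-e_m)$.

**Step 4: Decay of $e_m$.** In $M^\circ$, condition on an observed path $h$ of length $m$. The hidden states along it form a Markov chain with kernels proportional to

$$p^\circ(s_{t+1},du'\mid s_t,u,a_t)\,g_{t+1}(u'),$$

where $g_{t+1}(u')>0$ is the probability of the rest of $h$ from $(s_{t+1},u')$. By (2), each normalized kernel dominates $\eta^2$ times the probability measure proportional to $g_{t+1}\mu_{s_{t+1}}$.

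Conditioning on earlier observations changes only the initial law of this chain. It therefore changes the law of $u_m$ by at most $(1-\eta^2)^m$ in total variation. The probability of the next pair $(a,k)$ is the mean of a function of $u_m$ with values in $[\omega\eta,1]$. It follows that $e_m\le(1-\eta^2)^m/(\omega\eta)$. ∎

### B.2 Proof of Corollary 1

Put $Z_j=\pi_j+\Gamma(1-\pi_j)$. Condition (1) requires $b(a_j)\ge\pi_j/Z_j$. Equality is attained in $\mathcal B(j)$ by taking $b(a)=\Gamma\pi_b(a\mid j)/Z_j$ for $a\ne a_j$. Hence $\kappa(j)=\log(Z_j/\pi_j)$, and, suppressing the action,

$$\nu\Phi-\lambda J(\nu)=\lambda\sum_{j,k}\nu(j,k)\log\frac{A_\lambda(j,k)\nu(j)}{\nu(j,k)}.$$

Let $r$ be a positive right Perron vector of $A_\lambda$, and define the stochastic matrix $\tilde A(j,k)=A_\lambda(j,k)r_k/(\rho(A_\lambda)r_j)$. Because the two marginals of $\nu$ agree, the last sum equals

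$$\log\rho(A_\lambda)-\sum_j\nu(j)\,\mathrm{KL}\big(\nu(\cdot\mid j)\,\|\,\tilde A(j,\cdot)\big).$$

Its maximum over $\mathcal F_0$ is $\log\rho(A_\lambda)$. Lagrange duality applies because $J(\nu^0)<0$, and the dual function is continuous at $\lambda=0$. This proves the formula. ∎

### B.3 Proof of Proposition 2

At a vertex of $\mathcal B(j)$, all but at most one coordinate is at an endpoint allowed by (1). This gives the vertex count.

Given a memoryless model, use a triangulation of $\mathcal B(j)$ to write $\pi_b(\cdot\mid j,u)=\sum_b\lambda_b(j,u)\,b$ with measurable convex weights. Set

$$y(j,b)=d(j)\int\lambda_b(j,u)\,\mu_j(du),\qquad y(j,b,a,k)=d(j)\int\lambda_b(j,u)\,p(k,\mathcal U\mid j,u,a)\,\mu_j(du).$$

The first three constraints are normalizations. The fourth expresses agreement with the data, and the fifth is stationarity under $\pi_e$.

Conversely, take a solution. Since $b(a)\le1$, the last two constraints imply

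$$d(k)\ge\sum_{j,a}d(j)\pi_e(a\mid j)P(a,k\mid j).$$

Strong connectivity gives $d>0$. On each arrival at $j$, draw a fresh hidden state $b$ with probability $y(j,b)/d(j)$. Use $b$ as the behavior policy and $y(j,b,a,k)/y(j,b)$ as the transition law. At hidden states that are never drawn, use $\pi_b(\cdot\mid j)$ and $P(k\mid j,a)$.

Under the behavior policy, the observed chain has probabilities $P(a,k\mid j)$. Under $\pi_e$, it has stationary law $d$. Both observed chains are irreducible, so the model is ergodic and memoryless and has the stated value. ∎

### B.4 Proof of Theorem 3

Write $\epsilon=\log\Gamma$. For $\nu\in\mathcal F_0$, write $\nu(j,a,k)=d(j)\pi_e(a\mid j)q_{ja}(k)$, and put $P_{ja}=P(\cdot\mid j,a)$. The constraint $J(\nu)\le0$ becomes

$$\sum_{j,a}d(j)\pi_e(a\mid j)\,\mathrm{KL}(q_{ja}\|P_{ja})\le\sum_jd(j)\max_{b\in\mathcal B(j)}\sum_a\pi_e(a\mid j)\log\frac{\pi_b(a\mid j)}{b(a)}.\tag{10}$$

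The endpoints allowed for $b(a)-\pi_b(a\mid j)$ are $\pm\epsilon\,\pi_b(a\mid j)(1-\pi_b(a\mid j))(1+O(\epsilon))$. Up to $O(\epsilon^2)$, the inner maximum in (10) is therefore $\epsilon$ times

$$\max\left\{\sum_a\frac{\pi_e(a\mid j)}{\pi_b(a\mid j)}x_a:\ \sum_ax_a=0,\ |x_a|\le\pi_b(a\mid j)(1-\pi_b(a\mid j))\right\}.$$

Dualizing the equality constraint shows that this equals $c(j)$. So the right side of (10) is $\epsilon\sum_jd(j)c(j)+O(\epsilon^2)$.

The equation for $\psi$ and the flow constraints give

$$\nu\Phi-R_0=\sum_{j,a}d(j)\pi_e(a\mid j)\,(q_{ja}-P_{ja})\psi.\tag{11}$$

For small $\theta>0$, the Gibbs inequality $\theta\,q\psi\le\mathrm{KL}(q\|P_{ja})+\log P_{ja}e^{\theta\psi}$ shows, uniformly over feasible $\nu$, that

$$\nu\Phi-R_0\le\frac{\epsilon\sum_jd(j)c(j)+O(\epsilon^2)}\theta+\frac\theta2\sum_{j,a}d(j)\pi_e(a\mid j)\operatorname{Var}_{P_{ja}}\psi+O(\theta^2).$$

This argument applies to any reward. Applying it to plus and minus the state indicators, with $\theta=\sqrt\epsilon$, gives $d=d_0+O(\sqrt\epsilon)$. Applying it to $\Phi$, with $\theta=\sqrt{2\bar c\epsilon/V}$, then gives

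$$\overline R_e\le R_0+\sqrt{2\bar cV\epsilon}+O(\epsilon).$$

For the reverse inequality, take $q_{ja}(k)\propto P_{ja}(k)e^{\theta\psi(k)}$. The resulting stationary law is $d=d_0+O(\theta)$. The left side of (10) is $\theta^2V/2+O(\theta^3)$, and the right side is $\bar c\epsilon+O(\epsilon\theta+\epsilon^2)$. Thus $\theta=\sqrt{2\bar c\epsilon/V}-C'\epsilon$ is feasible for a sufficiently large constant $C'$ and all small $\epsilon$. By (11), its value is $R_0+\theta V+O(\theta^2)$, which matches the upper bound.

Finally, a solution in Proposition 2 has transitions $q_{ja}(k)=\sum_by(j,b,a,k)/d(j)$. Its fourth constraint gives $q_{ja}=P_{ja}+O(\epsilon)$. By (11), its value is $R_0+O(\epsilon)$. ∎

## C Proof of Theorem 4 (statistical consistency)

**Step 1: Path frequencies.** Let $K$ be the kernel of $Y_t=(s_t,u_t)$ under the behavior policy of $M^\circ$. The walks used in Step 3 of Appendix A.3 show that

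$$\bar K=\frac1{|\mathcal S|}\sum_{i=1}^{|\mathcal S|}K^i$$

dominates $\tau^{-1}$ times the law with $s=s_*$ and $u\sim\mu_{s_*}$. If $g$ has stationary mean zero and oscillation at most one, then $g_1=\sum_{t\ge0}\bar K^tg$ has supremum norm at most $\tau$. Moreover,

$$g=(I-\bar K)g_1=(I-K)g_2,\qquad g_2=\frac1{|\mathcal S|}\sum_{i=1}^{|\mathcal S|}\sum_{r<i}K^rg_1.$$

Every partial sum of $\sum_tK^tg$ is consequently bounded by $2|\mathcal S|\tau$.

Fix a path $w$ of length $m+1$. Let $f_t$ be the centered indicator that $w$ begins at time $t$, and let $g(y)=\mathbb E[f_0\mid Y_0=y]$. For $t\ge m+1$,

$$\mathbb E[f_0f_t]=\mathbb E\big[f_0\,K^{t-m-1}g(Y_{m+1})\big].$$

Partial sums of the autocovariances are thus bounded by $m+1+2|\mathcal S|\tau$. The empirical frequency $\hat P(w)$ has variance $O((m+1)/T)$, uniformly in $w$ and $m\le T/2$.

There are at most $(|\mathcal S||\mathcal A|)^{m+2}$ such paths, each of probability at least $\min_jP(s_0=j)\,(\omega\eta)^{m+1}$. Summing their relative variances gives, for some $C_0>1$,

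$$\max_w\big|\hat P(w)/P(w)-1\big|=O_p(C_0^m/\sqrt T).$$

In particular, the empirical set of triples equals $\mathcal E$ with probability tending to one. The same argument with $m=0$ gives $\hat\pi_b-\pi_b=O_p(T^{-1/2})$.

**Step 2: Perturbing the program.** The endpoints in (1) are smooth in $\pi_b(\cdot\mid j)$. If that vector moves by a small amount $r$, each point of either polytope can be moved into the other by mixing it with weight $O(r)$ with their common interior point $\pi_b(\cdot\mid j)$. Hence $\kappa$ is locally Lipschitz in $\pi_b$.

With probability tending to one, the empirical program therefore has the same polytope $\mathcal F_m$, and its constraint function satisfies

$$\hat e=\sup_{\nu\in\mathcal F_m}|\hat J(\nu)-J(\nu)|=O_p(C_0^m/\sqrt T).$$

When $\hat e<\sigma$, its maximum lies between $\Lambda(-\hat e)$ and $\Lambda(\hat e)$. By (9) and Theorem 2, it differs from $\overline R_e$ by at most $\Delta(e_m+\hat e)/\sigma$. The same holds for the minimum. The stated rates follow from $e_0=0$ in the Markov case and the geometric decay of $e_m$ in general. ∎
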